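# Extreme Equilibria without Regularity: Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudov, Sandomirskiy, and Yariv (2026) showed that a regular Nash equilibrium is an extreme point of the set of correlated equilibria exactly when at most two agents randomize. We remove the regularity assumption. In every finite game, an extreme Nash equilibrium with $k\ge3$ randomizing agents leaves at least $2^{k-1}-k$ best responses unused, and for each profile of support sizes we find the exact minimum. For generic games, we compute the dimension of the face carrying any equilibrium with $k\ge3$. We also show that $k\ge3$ randomizing agents out of $n$ generically guarantee a Pareto improvement through correlation if and only if $2^k-2k-1\ge n$.

## 1 Introduction

A mediator who sends private recommendations can implement any correlated equilibrium. If a Nash equilibrium is not a vertex of the correlated equilibrium polytope, she can improve on it for every linear objective with a unique maximizer. Rudov, Sandomirskiy, and Yariv (2026), henceforth RSY, prove that the vertices among *regular* Nash equilibria are those with at most two randomizing agents. Regularity holds for generic payoffs, but it can fail when the structure of a model makes payoffs coincide. This paper asks what remains true for an arbitrary equilibrium of an arbitrary finite game.

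The answer depends on the number of *ties*, by which we mean pure best responses that are played with probability zero.

An example shows why. Take $k\ge3$ agents. Each agent $j\ge2$ picks a sign $a_j\in\{-1,1\}$. Agent 1 guesses all $k-1$ signs and earns 1 if she is right and 0 otherwise. Fix distinct guesses $\alpha_1,\dots,\alpha_k$, and pay agent $j\ge2$
$$a_j\big(\mathbf 1[a_1=\alpha_j]-\mathbf 1[a_1=\alpha_1]\big).$$
There is a Nash equilibrium in which the signs are uniform and agent 1 mixes uniformly over any $m_1$ guesses that include $\alpha_1,\dots,\alpha_k$. It has $2^{k-1}-m_1$ ties.

On the face of the polytope carrying this equilibrium, agent 1 stays indifferent among all guesses after every recommendation. The signs must therefore be uniform and independent of her guess. The other agents' constraints only require $\alpha_1,\dots,\alpha_k$ to be equally likely, so the face has dimension $m_1-k$. For $m_1=k$, the equilibrium is a vertex although all $k$ agents randomize. For every $m_1$, the dimension and the number of ties add up to $2^{k-1}-k$.

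**Arbitrary Equilibria.** Section 3 shows that no finite game has an equilibrium with $k\ge3$ randomizing agents and a smaller sum. More precisely, for each profile of support sizes, we give a formula for the least number of ties at which an equilibrium can be a vertex. The case of no ties contains the non-extremality half of RSY's theorem.

**Exact Dimensions.** Section 3 also computes the dimension of the face when $k\ge3$, the supports satisfy the polygon inequality, and payoffs are generic subject to a given pattern of ties. In particular, RSY's constraint count is exact in generic games for all $k\ge3$. They proved this for $k\ge12$.

**Pareto Improvements.** RSY show that $8+\log_2 n$ randomizing agents suffice for a Pareto improvement in generic $n$-agent games. Section 4 gives the necessary and sufficient condition for $k\ge3$, both in terms of $k$ and support by support.

### Related literature

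Correlated equilibrium is due to Aumann (1974). For two agents, Cripps (1995), Evangelista and Raghavan (1996), and Canovas, Hansen, and Jaumard (1999) show that extreme points of the maximal convex sets of Nash equilibria are vertices of the correlated equilibrium polytope. Nau, Canovas, and Hansen (2004) study the position of Nash equilibria on its boundary.

The closest work is RSY. We use their description of a face by its binding constraints, their constraint count, and, in Appendix B, their device of adding functions of opponents' actions to payoffs. They note that their non-extremality argument needs only the absence of ties and the polygon inequality. Our Theorem 1 assumes neither.

Sandomirskiy and Wincelberg (2026) study extremality of equilibria without ties in the larger set of coarse correlated equilibria. They use the fact, going back to Vorob'ev (1958), that a two-agent equilibrium with unequal supports can be decomposed. The second bound in our Lemma A.1 is a many-agent form of that idea. Draisma, Hoyer, and Portakal (2026) study the dimension of the whole polytope in generic games, whereas we study the face through a Nash equilibrium.

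Our upper bounds sort the solutions of a linear system by rank and count dimensions. This method comes from work on general representations of quivers (Schofield, 1992; Crawley-Boevey, 1996). Related linear systems on tensors arise in the study of generic subrank (Derksen, Makam, and Zuiddam, 2022; Pielasa, Šafránek, and Shatsila, 2024). An additional difficulty here is that the system must have a prescribed rank-one solution, the equilibrium itself.

## 2 Model

There are $n\ge2$ agents with finite action sets $A_i$ and utilities $u_i\colon A\to\mathbb R$, where $A=\prod_iA_i$. A distribution $\mu$ on $A$ is a correlated equilibrium if
$$\sum_{a_{-i}}\mu(a_i,a_{-i})\big(u_i(a_i,a_{-i})-u_i(a_i',a_{-i})\big)\ge0\qquad\text{for all }i,\ a_i,\ a_i'.\tag{1}$$
Nash equilibria are the product distributions that satisfy (1).

For a Nash equilibrium $\nu$, let $d(\nu)$ be the dimension of the smallest face of the correlated equilibrium polytope containing it. We call $\nu$ **extreme** if $d(\nu)=0$. Write $S=\prod_iS_i$ for its support and $m_i=|S_i|$. Label the agents so that $m_1\ge\dots\ge m_n$, and let $k$ be the number of agents with $m_i\ge2$.

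Let $B_i\supseteq S_i$ be the set of pure best responses to $\nu_{-i}$. Agent $i$ has $t_i=|B_i\setminus S_i|$ **ties**, and $t=\sum_it_i$. The equilibrium is **quasi-strict** if $t=0$. It is **regular** if, in addition, the indifference equations on $S$ have a nonsingular Jacobian with respect to the mixing probabilities.

With $z_+=\max\{z,0\}$, define
$$Q=\prod_im_i-1-\sum_im_i(m_i-1),\qquad \delta=\Big(m_1-1-\sum_{j\ge2}(m_j-1)\Big)_+ .$$
We call the support **balanced** if $\delta=0$. This is the polygon inequality.

A property is **generic** in an open subset of a vector space if it holds on an open set of full measure in that subset. We use three known facts.

- In a generic game, all Nash equilibria are regular (Harsanyi, 1973).
- Regular equilibria have balanced supports (McKelvey and McLennan, 1997; RSY, Lemma A.2).
- Regular equilibria with $k\le2$ are extreme (RSY, Theorem 1).

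## 3 Extreme Nash Equilibria in Arbitrary Games

For support sizes $m=(m_1,\dots,m_n)$, put
$$t^*(m)=\delta+\left\lceil\frac{(Q-m_2\delta)_+}{m_1}\right\rceil .$$

**Theorem 1.**

*(i) Every Nash equilibrium $\nu$ of every finite game satisfies*
$$d(\nu)+t\ \ge\ t^*(m).$$
*If $k\ge3$, then $t^*(m)\ge2^{k-1}-k$.*

*(ii) Fix any support sizes $m$ and any integer $t\ge0$. Some game has an extreme Nash equilibrium with these support sizes and exactly $t$ ties if and only if $t\ge t^*(m)$.*

For instance, if three agents each mix over $M\ge2$ actions, extremality requires $M^2-3M+3$ ties, and that many can suffice. For $m=(4,2,2)$, RSY's count $Q=-1$ is uninformative, while $t^*(m)=1$. The example in the introduction attains $d(\nu)+t=2^{k-1}-k$ for every split of this sum.

Without ties, Theorem 1 yields a characterization in which regularity is part of the conclusion.

**Corollary 1.** *In any finite game, a quasi-strict Nash equilibrium is extreme if and only if it is regular and at most two agents randomize.*

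In particular, a totally mixed equilibrium is never extreme if at least three agents have two or more actions, whatever the sizes of the action sets.

Part (i) combines two families of perturbations. Arbitrary perturbations on $S$ face $m_i$ new constraints for each tie of agent $i$, which leaves at least $Q-\sum_im_it_i$ directions. Perturbations of agent 1's strategy alone leave at least $\delta-\sum_{j\ge2}t_j$ directions. The cheapest way to exhaust both families is to give agent 2 exactly $\delta$ ties and agent 1 the rest. This takes $t^*(m)$ ties.

The harder task is to show that the constraints really remove that many directions. Fix the action sets, a product distribution $\nu$, and sets $B_i\supseteq S_i$. Let $\mathcal G(\nu,B)$ be the set of games in which each $B_i$ is the set of best responses to $\nu_{-i}$. It is a nonempty open subset of a vector space.

**Theorem 2.** *Suppose that $\nu$ has balanced support and $k\ge3$. Then every game in $\mathcal G(\nu,B)$ satisfies*
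$$d(\nu)\ \ge\ \Big(Q-\sum_im_it_i\Big)_+,$$
*with equality for a generic game in $\mathcal G(\nu,B)$. Moreover, in a generic game on $A$, every Nash equilibrium with $k\ge3$ has $d(\nu)=Q$.*

Thus, for balanced supports with $k\ge3$ and payoffs that are generic given the ties, an equilibrium is extreme if and only if $\sum_im_it_i\ge Q$.

Both theorems and the corollary are proved in Appendix A. The idea is to view a perturbation as a tensor and record its rank $\rho_i$ in each agent's direction. Up to a correction caused by $\nu$, the feasible perturbations with ranks $\rho$ obey the same count as above, with $\rho$ in place of $m$. An integer inequality then shows that low-rank perturbations supply no extra dimensions.

## 4 Pareto Improvements

Improving all $n$ payoffs at once calls for $n$ independent directions. The next result shows that this count is exact. Only balanced supports need to be considered, since no others occur in generic games.

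**Theorem 3.** *Fix the action sets and a balanced support $S\subseteq A$ with $k\ge3$.*

*(i) If $Q\ge n$, then in a generic game, for every Nash equilibrium with support $S$, some correlated equilibrium gives every agent a strictly higher payoff.*

*(ii) If $Q<n$, then every game in some nonempty open set has a Nash equilibrium with support $S$ that is Pareto optimal among correlated equilibria.*

Among balanced supports with $k\ge3$ randomizing agents, $Q$ is smallest when each of them uses two actions. This gives the following threshold.

**Corollary 2.** *Let $3\le k\le n$, and let every agent have at least two actions. It is a generic property that all Nash equilibria with at least $k$ randomizing agents are Pareto dominated by correlated equilibria if and only if*
$$2^k-2k-1\ge n.$$

Four randomizing agents therefore suffice for $n\le7$, five for $n\le21$, and seven for $n\le113$. RSY's condition $k\ge8+\log_2n$ cannot be met for $n\le11$ and requires fifteen agents for $n=113$. The proofs are in Appendix B.

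## 5 Discussion

Support sizes and the number of ties determine exactly whether an equilibrium can be extreme. The number of ties needed to offset randomization grows exponentially with the number of randomizing agents, so the link between randomization and improvability survives a great deal of degeneracy.

For unbalanced supports, Theorem 1 settles extremality, but we do not determine the generic dimension of the face for every pattern of ties. Our results also do not quantify the size of the gains from correlation.

## Appendix A: Proofs on Extremality and Face Dimension

### A.1 The Binding Constraints

Fix $\nu$ and the sets $B_i$. Let $E_i=\mathbb R^{S_i}$, $E_{-i}=\mathbb R^{S_{-i}}$, and $E=\mathbb R^S=E_i\otimes E_{-i}$, with the standard inner products. For $\tau\in E$ and $f\in E_{-i}$, define $\tau\cdot f\in E_i$ by $(\tau\cdot f)(a_i)=\langle\tau(a_i,\cdot),f\rangle$.

Choose $a_i^*\in S_i$. Agent $i$ has $r_i=m_i-1+t_i$ payoff differences
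$$v_{i,b}=\big(u_i(b,\cdot)-u_i(a_i^*,\cdot)\big)\big|_{S_{-i}}\in\nu_{-i}^\perp,\qquad b\in B_i\setminus\{a_i^*\}.$$
The list $v=(v_{i,b})$ depends linearly on the game. As the game ranges over $\mathcal G(\nu,B)$, the list takes every value in $\mathcal V=\prod_i(\nu_{-i}^\perp)^{r_i}$. Hence properties generic in $\mathcal V$ are generic in $\mathcal G(\nu,B)$. Put
$$K=\{\tau\in E:\ \tau\cdot v_{i,b}=0\text{ for all }i,b\},\qquad D=Q-\sum_im_it_i=|S|-1-\sum_im_ir_i .$$

**Lemma A.1.** *We have $d(\nu)=\dim K-1$. Moreover, $d(\nu)\ge D$ and $d(\nu)\ge m_1-1-\sum_{j\ge2}r_j$.*

*Proof.* The directions of the smallest face containing $\nu$ are the vectors of total mass zero on which all constraints binding at $\nu$ vanish. The binding nonnegativity constraints confine such a vector to $S$. The remaining binding constraints are those in (1) with $a_i\in S_i$ and $a_i'\in B_i$, and they define $K$. Since $\nu\in K$ has mass one, $d(\nu)=\dim K-1$.

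The first bound follows because $K$ is defined by $\sum_im_ir_i$ equations. For the second, take $\xi\in E_i$. The tensor $\xi\otimes\nu_{-i}$ satisfies agent $i$'s equations automatically. It therefore lies in $K$ if and only if
$$\langle v_{j,b},\ \xi\otimes\nu_{-ij}\rangle=0\qquad\text{for all }j\ne i\text{ and all }b.\tag{2}$$
These are $\sum_{j\ne i}r_j$ equations in $\xi$. Take $i=1$. ∎

### A.2 Proofs of Theorem 1(i) and Corollary 1

*Proof of Theorem 1(i).* Let $t'=d(\nu)+\sum_{j\ge2}t_j$. Lemma A.1 gives $t'\ge\delta$ and $Q\le m_1t_1+m_2t'$. Hence
$$Q-m_2\delta\le m_1(t_1+t'-\delta)=m_1\big(d(\nu)+t-\delta\big).$$
Since $d(\nu)+t-\delta$ is a nonnegative integer, $d(\nu)+t\ge t^*(m)$.

Now let $k\ge3$. Put $P=\prod_{j\ge2}m_j$, $\sigma=\sum_{j\ge2}(m_j-1)$, and $\theta=\sigma+\delta-(m_1-1)\ge0$. Then
$$Q-m_2\delta\ \ge\ m_1(P-m_1+1)-1-m_2(m_1-1+\theta)\ >\ m_1(P-m_1+1-m_2-\theta),$$
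where the last step uses $2\le m_2\le m_1$. It follows that
$$t^*(m)\ \ge\ \delta+P-m_1+2-m_2-\theta\ =\ \prod_{j=2}^km_j-2(m_2-1)-\sum_{j=3}^k(m_j-1).$$
The last expression is nondecreasing in each of $m_2,\dots,m_k$ when all are at least 2. It equals $2^{k-1}-k$ when all equal 2. ∎

*Proof of Corollary 1.* Sufficiency is the third fact in Section 2. Conversely, let $\nu$ be quasi-strict and extreme. Then $t^*(m)=0$, so $k\le2$ and $\delta=0$. Either $\nu$ is pure, and hence regular, or $k=2$ and $m_1=m_2$.

In the second case, a vector in the kernel of the Jacobian is a pair $(\xi_1,\xi_2)$ of vectors of mass zero, each satisfying (2). Thus $\xi_i\otimes\nu_{-i}\in K=\mathbb R\nu$, which forces $\xi_i=0$. So $\nu$ is regular. ∎

### A.3 Generic Payoff Differences

We use the fiber-dimension theorem for semialgebraic sets, a consequence of Hardt's triviality theorem (Bochnak, Coste, and Roy, 1998, Section 9.3). For a projection of a semialgebraic set, the points whose fibers have dimension $e\ge0$ form a semialgebraic set $Y_e$. If $Y_e$ is nonempty, its preimage has dimension $\dim Y_e+e$.

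**Lemma A.2.** *Let $X$ be semialgebraic, $V$ a finite-dimensional vector space, and $Z\subseteq X\times V$ semialgebraic. Suppose that each section $\{v:(x,v)\in Z\}$ is a linear subspace of codimension at least $q$. Then, for generic $v$, the section $\{x:(x,v)\in Z\}$ is empty or has dimension at most $\dim X-q$.*

*Proof.* Projecting to $X$ gives $\dim Z\le\dim X+\dim V-q$. Projecting to $V$ then shows that the exceptional $v$ form a semialgebraic set of dimension less than $\dim V$. Its closure has measure zero. ∎

Define
$$C=\prod_{i\ge3}m_i,\qquad w=m_2C-r_1,\qquad W=\{f\in E_{-1}:\ \langle f,v_{1,b}\rangle=0\text{ for all }b\}.$$
Then $\nu_{-1}\in W$ and $K\subseteq E_1\otimes W$.

**Lemma A.3.** *If $t_2\ge\delta$, a generic $v\in\mathcal V$ has the following properties.*

*(G1) $K\cap(E_i\otimes\nu_{-i})=\mathbb R\nu$ for every $i$.*

*(G2) $\dim W=\max\{w,1\}$.*

*(G3) Suppose $k\ge3$ and $w<m_2$. If subspaces $U\subseteq E_2$ and $Y$ satisfy $\dim Y\ge2$ and*
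$$\nu_{-1}\in Y\subseteq W\cap(U\otimes E_3\otimes\dots\otimes E_n),$$
*then $\dim U>\dim Y$.*

*Proof.* The left sides of (2) can be chosen independently as arbitrary functionals on $E_i$ that vanish at $\nu_i$. There are at least $m_i-1$ of them. For $i=1$ this follows from $t_2\ge\delta$, and for $i\ge2$ from $r_1\ge m_i-1$. This gives (G1). Property (G2) holds because $r_1$ generic vectors in $\nu_{-1}^\perp$ span a space of dimension $\min\{r_1,m_2C-1\}$.

Suppose (G3) fails with $\dim Y=x+1$. By (G2), $x+1\le w<m_2$. Necessarily $\nu_2\in U$, and we may enlarge $U$ to dimension $x+1$. Apart from the condition $Y\subseteq W$, such pairs $(U,Y)$ form a family of dimension
$$x(m_2-1-x)+x\big((x+1)C-1-x\big)=x\big(m_2+(x+1)(C-2)\big)\le xm_2(C-1)<xr_1.$$
The condition $Y\subseteq W$ imposes $xr_1$ independent linear equations on $v$. By Lemma A.2, generically no pair satisfies it. ∎

### A.4 An Integer Inequality

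We work under one of two assumptions:

- **(B)** $\delta=0$, with arbitrary ties.
- **(U)** $\delta>0$, $t_2=\delta$, $t_i=0$ for $i\ge3$, and $w<m_2$.

In this subsection $n=k\ge3$. For an integer vector $\rho$ with $1\le\rho_i\le m_i$, write $\Pi=\prod_i\rho_i$ and $c_i=m_i-\rho_i$. Define
$$g(\rho)=\Pi-\sum_i\rho_i(\rho_i-1+t_i),\qquad h_j(\rho)=g(\rho)+c_j-1-\sum_{i\ne j}c_i .$$
Note that $g(m)=D+1$. Call an index $l$ **short** if $l\ge2$ and $\rho_l<m_l$.

**Lemma A.4.** *Assume (B) or (U).*

*(a) If $\rho_1<w$ or $\rho_1=w\ge m_2$, then $g(\rho)\le D_++1$. Suppose in addition that some index is short, and that $w\ge m_2$ or $\rho_2\ge\rho_1+1$. Then $g(\rho)\le D_+$.*

*(b) Suppose that $\rho_1<w$, and that $w\ge m_2$ or $\rho_2\ge\rho_1+2$. Then $h_1(\rho)\le D_+$.*

*(c) If $\rho_1<w$, then $h_j(\rho)\le D_+$ for all $j\ge2$.*

*Proof.* In each part we may assume that the quantity to be bounded is at least 1. We keep $x=\rho_1$ fixed and raise short coordinates without lowering that quantity.

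**Preliminaries.** Direct expansion gives
$$\begin{aligned}g(x,m_2,\dots,m_k)&=D+1-(m_1-x)(w-x),\\ h_1(x,m_2,\dots,m_k)&=D-(m_1-x)(w-1-x),\end{aligned}\tag{3}$$
and
$$h_j(\rho)=\Pi-\rho_j^2-\sum_{i\ne j}(\rho_i-1)^2-\sum_i\rho_it_i+\pi_j,\tag{4}$$
where $\pi_j=m_j-1-\sum_{i\ne j}(m_i-1)$. Here $\pi_1\le\delta$, and $\pi_j\le0$ for $j\ge2$.

If $t=0$, then (B) holds, and $D=Q\ge1$ because $t^*(m)\ge1$.

Let $\eta=m_1-m_2$. Since $\sum_{i\ge3}(m_i-1)\le C-1$, we have
$$\delta\le\eta\le\delta+C-1.\tag{5}$$

The raising process may stop at a vector $\rho=(x,y,m_3,\dots,m_k)$ with $c=m_2-y\ge1$. For such a vector, set
$$\kappa=(C-2)c+t_2\ge0,\qquad \beta=c+2y-1+t_2-xC.$$
Then $g(x,m_2,\dots,m_k)-g(\rho)=-c\beta$. In both (a) and (b) we will verify that
$$yC\ge2y-1+t_1+t_2.\tag{6}$$
Substituting (6) in $w=yC+cC-m_1+1-t_1$ gives $w\ge m_2+\kappa-\eta$. Also $\kappa\ge\eta-1$, by (5) and $t_2\ge\delta$. So (6) leaves two possibilities:
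$$\big[\,w\ge m_2\ \text{ and }\ \eta+w-m_2\ge\kappa\,\big]\quad\text{or}\quad\big[\,w=m_2-1\ \text{ and }\ \eta=\kappa+1\,\big].\tag{7}$$

**Part (a).** Raising $\rho_l$ by one changes $g$ by
$$\frac{\Pi}{\rho_l}-2\rho_l-t_l=\frac1{\rho_l}\Big(g(\rho)+\sum_{i\ne l}\rho_i(\rho_i-1+t_i)-\rho_l(\rho_l+1)\Big).$$
This is positive whenever $\rho_l<\max_i\rho_i$.

Suppose instead that two short indices $l,l'$ have a common value $s$. Let $F$ be the product of the other coordinates. Then
$$g=s\big((F-2)s+2-t_l-t_{l'}\big)-R,$$
where $R\ge\sum_{i\ne l,l'}t_i$ does not depend on $s$. If $F\ge2$, the factor multiplying $s$ is positive and nondecreasing in $s$, so raising both coordinates strictly increases $g$. If $F=1$, then $g\le s(2-s)-t\le1-t$. This forces $t=0$ and $g=1\le D$, which proves both claims.

We may thus increase $g$ strictly at each step until at most one index is short and that index has a maximal coordinate. If no index is short, (3) bounds the final value by $D+1$. If some index was short initially, at least one step was taken, so the initial value was at most $D$.

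Otherwise the short index $l$ satisfies $m_l>\rho_l\ge m_i$ for every other $i\ge2$. Hence $l=2$, and $\rho=(x,y,m_3,\dots,m_k)$ with $z=y-x\ge0$. Positivity of $g$ gives
$$xyC>x(x-1+t_1)+y(y-1+t_2).$$
Using $y(y-1)\ge x(x+2z-1)$ and dividing by $x$ yields (6). Using $x(x-1)\ge y(y-2z-1)$ and dividing by $y$ yields $xC\ge2x-1+t_2$, that is, $\beta\le c+2z$. If $\kappa=0$, then $C=2$ and $t_2=0$, so $\beta=c+2z-1$.

Put $p=c+z=m_2-x$. The bounds on $\beta$, together with (3), give
$$c\beta\le p^2-z^2-\mathbf 1[\kappa=0],\qquad D+1-g(\rho)=(p+\eta)(p+w-m_2)-c\beta .$$
In the first case of (7), the product is at least $p^2+\mathbf 1[\kappa>0]$. Hence $D+1-g(\rho)\ge1$.

In the second case, the hypothesis gives $x<w$, so $p\ge2$. The product equals $p^2-1+\kappa(p-1)$, which is at least $p^2-\mathbf 1[\kappa=0]$. Hence $D+1-g(\rho)\ge z^2$. Under the additional hypothesis, $z\ge1$. This proves (a).

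**Part (b).** By (4), positivity of $h_1$ gives
$$\Pi>x^2+\sum_{i\ge2}(\rho_i-1)^2+\sum_i\rho_it_i-\delta.\tag{8}$$
Raising a short $\rho_l$ changes $h_1$ by the integer $\Pi/\rho_l-2\rho_l+1-t_l$. This is nonnegative when $\Pi>\rho_l(2\rho_l-2+t_l)$. By (8), that inequality holds provided $l\ge3$ or $\delta=0$, and
$$\rho_l\le\max\{x,\ \rho_2-1,\dots,\rho_k-1\}.\tag{9}$$

Assume (B). Raise short coordinates that satisfy (9). Two short coordinates $l,l'$ that violate (9) share a value $s$. With $F$ as before,
$$h_1=s\big((F-2)s+4-t_l-t_{l'}\big)-R',$$
where $R'\ge3+\sum_{i\ne l,l'}t_i$ does not depend on $s$. If $F\ge2$, raising both increases $h_1$. If $F=1$, then $h_1\le s(4-s)-3-t\le1-t$, so $t=0$ and $h_1=1\le D$. We may therefore continue until no index is short, or only index 2 is short and $\rho_2\ge x+1$.

Assume (U). If index 2 is not short, every short index satisfies (9) and can be raised until none remains. If index 2 is short, write $y=\rho_2$, so that $x+2\le y\le m_2-1$. We claim that no other index is short. From $w\le m_2-1$ and (5),
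$$t_1+\delta=m_2C-w+1-(m_1-\delta),\qquad m_1-\delta\le m_2+C-1,$$
and so $t_1+\delta\ge(m_2-1)(C-2)+1\ge y(C-2)+1$. If another index were short, (8) would give
$$xy(C-1)\ \ge\ \Pi\ >\ x^2+(y-1)^2+x\big(y(C-2)+1\big).$$
This says $x(y-1)>x^2+(y-1)^2$, which is impossible.

Under either assumption, (3) finishes the proof if no index is short. It remains to treat $\rho=(x,y,m_3,\dots,m_k)$ with $c\ge1$ and $z=y-1-x\ge0$. By (8),
$$xyC>x^2+(y-1)^2+xt_1+yt_2-\delta .$$
Using $(y-1)^2\ge x(x+2z)$ and $yt_2-\delta\ge xt_2$, and dividing by $x$, yields (6). Using $x^2+(y-1)^2\ge2x(y-1)>y(2x-2)$ and dividing by $y$ yields $xC\ge2x-1+t_2-\delta$. Thus $\beta-1\le c+2z+1+\delta$.

Put $p=c+z=m_2-1-x$. Then
$$c(\beta-1)\le p(p+1)-z(z+1)+c\delta,$$
and (3) gives
$$D-h_1(\rho)=(p+1+\eta)(p+w-m_2)-c(\beta-1).$$
In the first case of (7), the product is at least $p(p+1)+p\delta$, and $p\ge c$.

In the second case, $\eta\ge\delta+1$, and the hypothesis gives $z\ge1$. The product is then at least $p(p+1)-2+(p-1)\delta$, and $p-1\ge c$. In both cases $h_1(\rho)\le D$.

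**Part (c).** If $\rho_j<x$, positivity of $h_j$ and (4) give
$$\Pi>\rho_j^2+(x-1)^2+\rho_jt_j\ge\rho_j(2\rho_j+t_j).$$
Raising $\rho_j$ then changes $h_j$ by $\Pi/\rho_j-2\rho_j-1-t_j\ge0$. So we may assume $\rho_j\ge\min\{x,m_j\}$. This implies $c_j\le c_1$, and (a) gives $h_j(\rho)\le g(\rho)-1\le D_+$. ∎

### A.5 Proofs of Theorem 2 and Theorem 1(ii)

**Proposition A.1.** *If $k\ge3$ and (B) or (U) holds, then $\dim K=D_++1$ for generic $v\in\mathcal V$.*

*Proof.* Lemma A.1 gives the lower bound. Since $K$ is the kernel of a matrix that is linear in $v$, equality at one $v$ implies equality generically.

A tie of a non-randomizing agent adds one equation, which can be any linear equation satisfied by $\nu$. It lowers $D$ by one, and it can be chosen to lower $\dim K$ by one unless $K=\mathbb R\nu$ already. It therefore suffices to treat $n=k$.

*Step 1: sorting tensors by rank.* For $\tau\in E$, let
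$$U_i=\{\tau\cdot f:\ f\in\nu_{-i}^\perp\}\subseteq E_i,\qquad \rho_i=\dim U_i,\qquad J=\{i:\nu_i\notin U_i\}.$$
The tensors with given $(\rho,J)$ form a semialgebraic set $X_{\rho,J}$, and finitely many such sets partition $E$. Splitting $E_{-i}=\nu_{-i}^\perp\oplus\mathbb R\nu_{-i}$ shows that
$$\tau\in L=\bigcap_i\big(U_i\otimes E_{-i}+E_i\otimes\nu_{-i}\big).$$
If $\tau\in K$ and some $\rho_i=0$, then $\tau\in\mathbb R\nu$ by (G1). So assume all $\rho_i\ge1$.

*Step 2: the dimension of each class.* Choose a basis of each $E_i$ that contains both $\nu_i$ and a basis of $U_i$. Every space in the intersection defining $L$ is spanned by product basis vectors. Such a vector $e_1\otimes\dots\otimes e_k$ lies in $L$ exactly when, for each $i$, either $e_i\in U_i$ or $e_l=\nu_l$ for all $l\ne i$. This gives the second and third columns of the table.

| Case | $L$ | $\dim L$ | Bound on $\dim(K\cap X_{\rho,J})$ |
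|---|---|---|---|
| $J=\varnothing$ | $\bigotimes_iU_i+\sum_iE_i\otimes\nu_{-i}$ | $\Pi+\sum_ic_i$ | $g(\rho)$ |
| $J=\{j\}$ | $\bigotimes_iU_i+E_j\otimes\nu_{-j}$ | $\Pi+c_j$ | $h_j(\rho)+1$ |
| $\#J\ge2$ | $\bigotimes_iU_i+\mathbb R\nu$ | $\Pi+1$ | $g(\rho)+1$ |

The subspace $U_i$ ranges over a family of dimension $\rho_ic_i$ if $i\in J$, and $(\rho_i-1)c_i$ otherwise. Hence
$$\dim X_{\rho,J}\le\dim L+\sum_i\rho_ic_i-\sum_{i\notin J}c_i .$$
For fixed $\tau$, the condition $\tau\cdot v_{i,b}=0$ has codimension $\rho_i$ in $\nu_{-i}^\perp$. So the condition $\tau\in K$ has codimension $\sum_ir_i\rho_i$ in $\mathcal V$. Since $r_i-c_i=\rho_i-1+t_i$, Lemma A.2 gives the last column, for generic $v$ and every nonempty intersection.

*Step 3: the classes that meet $K$.* Let $v$ also satisfy Lemma A.3, and take $\tau\in K\cap X_{\rho,J}$. Let $Y$ be the span of $\nu_{-1}$ and the slices $\tau(a_1,\cdot)$. Then $Y\subseteq W$ and $\dim Y=\rho_1+1\ge2$. By (G2), $\rho_1<w$. We check that each bound in the table is at most $D_++1$.

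- If $J=\varnothing$, apply the first claim of Lemma A.4(a).
- If $J=\{j\}$ with $j\ge2$, apply Lemma A.4(c).
- If $J=\{1\}$, then $Y\subseteq U_2\otimes E_3\otimes\dots\otimes E_k$. By (G3), either $w\ge m_2$ or $\rho_2\ge\rho_1+2$. Apply Lemma A.4(b).
- If $\#J\ge2$, some index is short, and $Y\subseteq(U_2+\mathbb R\nu_2)\otimes E_3\otimes\dots\otimes E_k$. By (G3), either $w\ge m_2$ or $\rho_2\ge\rho_1+1$. Apply the second claim of Lemma A.4(a).

Thus $K$ is a finite union of semialgebraic sets of dimension at most $D_++1$. ∎

*Proof of Theorem 2.* The first assertion follows from Lemma A.1 and Proposition A.1 under (B).

For the second, fix a balanced $S$ with $k\ge3$ and take $B_i=S_i$. The equations defining $K$ make sense for every game $u$ and are linear in $u$. Call their solution space $K(u)$. By Proposition A.1, these $\sum_im_i(m_i-1)$ equations are independent for some $u$. Some maximal minor is therefore a nonzero polynomial in $u$, and
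$$\dim K(u)=Q+1\qquad\text{for generic }u.\tag{10}$$
There are finitely many supports. In a generic game, all equilibria are quasi-strict and have balanced supports, so Lemma A.1 completes the proof. ∎

*Proof of Theorem 1(ii).* Necessity follows from part (i). Let $t\ge t^*(m)$ and let $\nu$ be uniform on $S$. Give agent 2 exactly $\delta$ ties, agent 1 the remaining $t-\delta$, and the others none. Then $D\le0$. Choose a generic $v\in\mathcal V$ and a game that realizes it.

If $k\le2$, then $w=m_2-r_1\le1$. By (G2) and (G1), $K=\mathbb R\nu$.

If $k\ge3$ and $\delta=0$, then (B) holds. If $k\ge3$ and $\delta>0$, then $\sum_{j\ge2}r_j=m_1-1$, so
$$m_1w=D+1+\sum_{j\ge2}m_jr_j\le1+m_2(m_1-1)<m_1m_2,$$
and (U) holds. In both cases Proposition A.1 gives $K=\mathbb R\nu$. Hence $\nu$ is extreme. ∎

## Appendix B: Proofs on Pareto Improvements

Throughout, $S$ is balanced, $k\ge3$, all $t_i=0$, and utilities are restricted to $S$. Let $T(u)$ be the space of vectors of mass zero in $K(u)$, and put
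$$N(u)=\{\tau\in T(u):\ \langle u_i,\tau\rangle=0\text{ for all }i\}.$$

### B.1 Proof of Theorem 3(i)

By (5),
$$w=m_2C-m_1+1\ge(m_2-1)(C-1)+1\ge m_2.$$
Agents with $m_i=\rho_i=1$ do not affect $g$. So, whenever $\rho_1\le w$, Lemma A.4(a) and (3) give
$$g(\rho)\le Q+1,\qquad\text{and}\qquad g(\rho)\le Q\ \text{ if }\rho_i=1\text{ for some }i\le k.\tag{11}$$
Taking $\rho_i=2$ for all $i\le k$ recovers RSY's bound
$$Q\ge2^k-2k-1.\tag{12}$$

**Lemma B.1.** *For generic $u$, we have $\dim N(u)\le(Q-n)_+$. If $n=k=3$ and $Q=1$, then, for generic $u$, every nonzero $\tau\in K(u)$ has a nonzero marginal on $S_3$.*

*Proof.* For $\tau\ne0$, now let $U_i=\{\tau\cdot f:f\in E_{-i}\}$ and $\rho_i=\dim U_i\ge1$. Then $\tau\in\bigotimes_iU_i$. Generically, agent 1's payoff differences are independent, so $\rho_1\le w$ for all $\tau\in K(u)$.

Let $I$ be the set of agents $i$ with $\sum_{a_i}\tau(a_i,\cdot)=0$, or equivalently $U_i\subseteq\mathbf 1^\perp$. Only randomizing agents can belong to $I$. The tensors with given $(\rho,I)$ form a set of dimension at most
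$$\Pi+\sum_i\rho_ic_i-\sum_{i\in I}\rho_i.$$
If $I=\varnothing$, total mass is a nonzero functional on $\bigotimes_iU_i$, so requiring mass zero lowers this bound by one.

For fixed $\tau$, the condition $\tau\in K(u)$ imposes $\sum_i(m_i-1)\rho_i$ independent equations on the payoff differences. Given these equations,
$$\langle u_i,\tau\rangle=\Big\langle u_i(a_i^*,\cdot),\ \sum_{a_i}\tau(a_i,\cdot)\Big\rangle.$$
The vector $u_i(a_i^*,\cdot)$ can be chosen independently of the differences. So $\langle u_i,\tau\rangle=0$ adds one independent equation for each $i\notin I$.

By Lemma A.2, each nonempty class of $N(u)\setminus\{0\}$ generically has dimension at most
$$g(\rho)-n-\sum_{i\in I}(\rho_i-1)-\mathbf 1[I=\varnothing].$$
By (11), this is at most $Q-n$. The first claim follows.

For the second claim, count the tensors with zero marginal on $S_3$. If $I$ contains 1 or 2, the parameter count $\Pi+\sum_i\rho_ic_i$ falls by at least $\rho_1$ or $\rho_2$. Otherwise the marginal maps $\bigotimes_iU_i$ onto $U_3$, and the count falls by at least $\rho_3$. By Lemma A.2 and (11), each class generically meets $K(u)$ in a set of dimension at most $g(\rho)-\min_i\rho_i\le0$. The subspace of $K(u)$ with zero marginal on $S_3$ is therefore finite, and hence trivial. ∎

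*Proof of Theorem 3(i).* In a generic game, an equilibrium $\nu$ with support $S$ is quasi-strict. Its face has direction space $T(u)$, of dimension $Q$. If $Q\ge n$, Lemma B.1 shows that $\tau\mapsto(\langle u_i,\tau\rangle)_i$ maps $T(u)$ onto $\mathbb R^n$. Choose $\tau$ with image $(1,\dots,1)$. For small $\varepsilon>0$, the distribution $\nu+\varepsilon\tau$ is a correlated equilibrium that raises every payoff by $\varepsilon$. ∎

### B.2 Proofs of Theorem 3(ii) and Corollary 2

It suffices to take $A=S$. Any further action can be made strictly dominated by an action in $S_i$, which is an open condition and changes neither equilibrium set. Write the constraints (1) as $\langle\gamma_\ell,\mu\rangle\ge0$, where $\ell$ indexes the triples $(i,a_i,a_i')$ with $a_i\ne a_i'$.

**Lemma B.2.** *Suppose that $u$ has a regular equilibrium with support $S$, that $N(u)=\{0\}$, and that*
$$\sum_iu_i+\sum_\ell\lambda_\ell\gamma_\ell=0\qquad\text{with all }\lambda_\ell>0.\tag{13}$$
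*Then every game near $u$ has an equilibrium with support $S$ that is Pareto optimal among correlated equilibria.*

*Proof.* The vectors $u_i$, $\gamma_\ell$, and $\mathbf 1$ span $E$, because their orthogonal complement is $N(u)$. A surjective linear map has a right inverse that varies continuously under small perturbations. So, for a nearby game $u'$, a small change of coefficients in (13) gives
$$\sum_i\omega_iu_i'+\sum_\ell\lambda_\ell'\gamma_\ell'=\zeta\mathbf 1$$
with $\omega_i>0$, $\lambda'_\ell>0$, and $\zeta\in\mathbb R$. Every correlated equilibrium of $u'$ thus has $\omega$-weighted welfare at most $\zeta$.

By regularity, $u'$ has an equilibrium with support $S$. All incentive constraints bind there, so its weighted welfare equals $\zeta$. ∎

We also need a game with a regular equilibrium on $S$. List the pairs $(i,b)$ with $b\in S_i\setminus\{a_i^*\}$ around a circle, agent by agent. Each agent occupies at most $m_1-1$ consecutive places. By balance, the circle has at least $2(m_1-1)$ places. Rotation by $m_1-1$ therefore sends each $(i,b)$ to a pair $(j,b')$ with $j\ne i$. Set
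$$u_i^0(a_i^*,\cdot)=0,\qquad u_i^0(b,a_{-i})=\mathbf 1[a_j=b']-1/m_j .$$
The uniform distribution is an equilibrium of $u^0$. Its Jacobian is a permutation matrix, so it is regular.

*Proof of Theorem 3(ii).* Suppose first that $n>k$. Agent $n$ has one action, so her utility affects no incentive constraint. Apply Lemma B.1 to the first $n-1$ agents. Since $Q\le n-1$, a small perturbation of their utilities in $u^0$ gives $N(u)=\{0\}$ whatever $u_n$ is, and a regular equilibrium on $S$ persists. Put
$$u_n=-\sum_{i<n}u_i-\sum_\ell\gamma_\ell$$
and apply Lemma B.2.

Now suppose $n=k$. By (12), $Q<n$ forces $k=3$. If $m_2\ge3$, then (11) gives $Q+1\ge g(3,3,2)=4$, a contradiction. So $m$ is $(2,2,2)$ or $(3,2,2)$, and $Q=1$.

Label $S_2=S_3=\{-1,1\}$, and let $S_1$ be $\{-1,1\}$ or $\{-1,0,1\}$. The orthogonal complement of the functions of the form $\sum_i\phi_i(a_{-i})$ is
$$T_0=\Big\{\xi(a_1)a_2a_3:\ \sum_{a_1}\xi(a_1)=0\Big\}.$$

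Add $a_1a_2a_3$ to $u_1^0$ and subtract it from $u_2^0$. The added terms in the indifference equations vanish to second order at the uniform distribution, which thus remains a regular equilibrium.

The contribution of $u^0$ to each $\gamma_\ell$ is a sum of functions of two variables and is orthogonal to $T_0$. For $\tau=\xi(a_1)a_2a_3\in T_0$, the inequalities $\langle\gamma_\ell,\tau\rangle\ge0$ of agents 1 and 2 therefore read
$$\xi(b)(b-b')\ge0\quad\text{for all }b,b'\in S_1,\qquad \xi(1)\le\xi(-1).$$
They force $\xi=0$. So no nonzero $\tau\in T_0$ satisfies $\langle\gamma_\ell,\tau\rangle\ge0$ for all $\ell$. By compactness of the unit sphere, this property survives small perturbations of the game.

Perturb the game so that (10) and Lemma B.1 apply as well. Then $T(u)$ is spanned by one vector $\tau^*$, and its marginal on $S_3$ is nonzero.

By separation, the projections of the $\gamma_\ell$ onto $T_0$ generate $T_0$ as a cone. In particular, the projection of $-\sum_iu_i-\sum_\ell\gamma_\ell$ is a nonnegative combination of them. Hence there are $\lambda_\ell\ge1$ and functions $\phi_i$ with
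$$\sum_iu_i+\sum_\ell\lambda_\ell\gamma_\ell=\sum_i\phi_i(a_{-i}).$$
Replacing each $u_i$ by $u_i-\phi_i$ preserves all incentives and gives (13).

Finally, if $\langle u_1,\tau^*\rangle=0$, choose a function $\psi(a_3)$ with $\langle\psi,\tau^*\rangle\ne0$. Add it to $u_1$ and subtract it from $u_2$. Incentives and (13) are unchanged. Now $\langle u_1,\tau^*\rangle\ne0$, so $N(u)=\{0\}$ and Lemma B.2 applies. ∎

*Proof of Corollary 2.* The quantity $2^k-2k-1$ is increasing for $k\ge3$. If it is at least $n$, then (12) and Theorem 3(i) apply to every balanced support with at least $k$ randomizing agents. If it is less than $n$, apply Theorem 3(ii) to a support in which $k$ agents use two actions each and the others use one. For that support, $Q=2^k-2k-1$. ∎
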